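# On the Role of Randomization When the Adversarial Budget Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, every probabilistic classifier is matched in adversarial risk by a deterministic one. That deterministic classifier depends on the attacker's budget. We show that the dependence cannot be removed, and we determine the price of using one deterministic classifier for all $\ell_\infty$ budgets in $[0,\epsilon]$. For inputs with a bounded density on $[0,1]^d$, the worst-case price has order $\min_{k\ge1}\{k\epsilon+\binom{d+k}{k}^{-1}\}$, with constants independent of $d$ and $\epsilon$. For data made of separated clusters of mass at most $w$, it has order $w\log(1/w)$. The lower bounds use an ensemble of two members and hold against all measurable deterministic classifiers. They persist when the ensemble faces budgets that are larger by any fixed factor.

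## 1 Introduction

Small perturbations of the input can change the prediction of a classifier, and randomizing the prediction is a much studied defense [1]. For two classes, Gnecco Heredia et al. [2] proved that this defense is unnecessary: the adversarial risk of a probabilistic classifier $\mathbf h$ is at least that of one of its threshold classifiers $\mathbb 1\{\mathbf h>\alpha\}$. A related coarea formula appears in [3]. With more classes, randomization can lower the optimal risk by almost $1/2$ [4].

These results fix the budget before the classifier is chosen. A deployed classifier meets clean inputs as well as attacks of different strengths, and it is often judged by its whole robustness curve [5]. The threshold in [2] may change with the budget. Can one deterministic classifier match the whole curve?

Earlier work suggests that it should. Without an adversary, an atomless input distribution lets one remove randomization while preserving finitely many risks exactly [6]. Cotter et al. [7] give a quantitative version that uses a hash of the input as the threshold. Lange and Vasilyan [8] meet three accuracy and robustness criteria at once, under log-concave marginals, by using four thresholds on four slabs. All these methods change the rule from one region to another, and an adversary can exploit each boundary between regions. We determine how much boundary is unavoidable. To our knowledge, these are the first tight bounds for matching a robustness curve.

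- **From one budget to many:** We construct ensembles of two classifiers whose curve no deterministic classifier can match, even with uniform inputs and noiseless labels (Section 3).
- **From a probabilistic curve to a deterministic one:** We give rounding procedures that control all budgets at once (Section 4).
- **Families of distributions for which the gap is determined:** The bounds meet for bounded densities and for clustered data. For densities, the gap has order $\sqrt\epsilon$ on the line, $\epsilon\log(1/\epsilon)$ in dimension $\log(1/\epsilon)$, and $\epsilon$ in dimension $1/\epsilon$ or more (Section 5).

**Notation.** Distances are in the $\ell_\infty$ norm, and $B_t(x)$ is the closed ball of radius $t$. For $A\subseteq\mathbb R^d$, $|A|$ is its volume. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2 Preliminaries

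### 2.1 Robustness Curves

Let $\rho$ be a distribution on $\mathbb R^d\times\{0,1\}$ with input marginal $\rho_X$. A *probabilistic classifier* is a Borel map $\mathbf h:\mathbb R^d\to[0,1]$ giving the probability of label 1. It is *deterministic* if its values lie in $\{0,1\}$. Its loss and risk at budget $t$ are
$$\ell_t((x,y),\mathbf h)=\sup_{x'\in B_t(x)}|\mathbf h(x')-y|,\qquad \mathcal R_t(\mathbf h)=\mathbb E_\rho\,\ell_t((x,y),\mathbf h).$$
Both are nondecreasing in $t$. The loss is universally measurable [9], and integrals use completed measures.

### 2.2 Threat Model

The attacker knows the classifier but not the random draw behind a prediction. The defender knows only that the budget lies in $[0,\epsilon]$.

**Definition 1 (Curve gap).** For $\lambda\ge1$, let
$$\Gamma_\lambda(\rho,\epsilon)=\sup_{\mathbf h}\ \inf_{f}\ \sup_{0\le t\le\epsilon}\big[\mathcal R_t(f)-\mathcal R_{\lambda t}(\mathbf h)\big],$$
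where $\mathbf h$ is probabilistic and $f$ is deterministic. We write $\Gamma=\Gamma_1$.

The classifier $f$ may depend on $\rho$ and $\mathbf h$ in any way. Taking $\lambda>1$ handicaps $\mathbf h$, so $\Gamma_\lambda\le\Gamma$. We prove upper bounds for $\Gamma$ and lower bounds for every $\Gamma_\lambda$.

We call $\rho$ *$(w,\epsilon)$-clustered* if $\rho_X$ is carried by finitely many Borel sets of mass at most $w$ whose pairwise distances exceed $2\epsilon$.

### 2.3 Threshold Classifiers

Rounding $\mathbf h$ to multiples of $1/J$ changes every risk by at most $1/J$. For upper bounds on $\Gamma$ we may therefore assume that $\mathbf h$ takes such values. The classifiers $f_j=\mathbb 1\{\mathbf h\ge j/J\}$ then satisfy
$$\ell_t(z,\mathbf h)=\frac1J\sum_{j=1}^J\ell_t(z,f_j)\qquad\text{for all } z=(x,y) \text{ and all } t,\tag{1}$$
because $\mathbf h$ attains its maximum and minimum on each ball. This is the identity behind the threshold theorem of [2, Section 4].

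## 3 From One Budget to Many

**Example 1 (Two points).** Put mass $1/2$ on $(u,0)$ and on $(v,1)$, where $\|u-v\|=\epsilon$. Let $\mathbf h=1/2$ on $B_{\epsilon/2}(u)$ and $\mathbf h=1$ elsewhere. Then $\mathcal R_0(\mathbf h)=1/4$ and $\mathcal R_{\lambda\epsilon}(\mathbf h)=3/4$. A deterministic $f$ that misclassifies a point has $\mathcal R_0(f)\ge1/2$, and any other has $\mathcal R_\epsilon(f)=1$. Hence $\Gamma_\lambda\ge1/4$.

With a continuous marginal, $f$ can follow one member of an ensemble in one region and another member elsewhere. The next theorem limits what this achieves.

**Theorem 1.** Let $d\ge1$, $\epsilon\in(0,1]$ and $\lambda\ge1$. Let $\nu\ge1$ be a power of two, let $r\ge0$ be an integer, and put $N=\binom{d+r-1}{r}$ and $V=2^r\nu^d$. There is a distribution $\rho$ with uniform marginal on $[0,1]^d$ and noiseless labels such that
$$\Gamma_\lambda(\rho,\epsilon)\ge2^{-10}\min\Big\{\epsilon\nu(r+1),\ \frac1{N^{3/2}V}\Big\}.$$
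The bound is witnessed by the uniform mixture of the labeling function and the constant classifier 1.

*Proof sketch.* We attach to each box in a family of overlapping dyadic boxes a fine pattern of labels with its own scale. Fitting a pattern helps at budgets below its scale and hurts at larger ones. To follow the curve of the mixture, $f$ must fit almost exactly half of the pattern in every box. A set that bisects all these boxes has a large boundary, and $f$ pays for that boundary at budget $\epsilon$. Appendix A.1 gives the proof. ∎

Separated clusters remove the cost of boundaries. One might then expect to lose only the mass of one cluster, but the loss can be larger.

**Theorem 2.** For all $d\ge1$, $\epsilon>0$, $\lambda\ge1$ and $w\in(0,1/2]$, some $(w,\epsilon)$-clustered distribution has $\Gamma_\lambda(\rho,\epsilon)\ge c\,w\log(1/w)$.

The proof, in Appendix A.2, encodes the counterexample to Beck's three permutations conjecture [10] in the distances between data points.

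**Remark 1 (No matching pennies).** In all three constructions, $\mathbf h$ mixes two classifiers with nested decision regions. By (1), its matching penny gap in the sense of [2] is zero at every budget. Its advantage comes from hedging between budgets.

## 4 From a Probabilistic Curve to a Deterministic One

### 4.1 One Threshold

**Proposition 1.** Every distribution satisfies $\Gamma(\rho,\epsilon)\le1/e$. If $t$ is restricted to $m$ given budgets, the bound improves to $(1-1/m)^m$.

*Proof.* Suppose each $f_j$ in (1) exceeds the risk of $\mathbf h$ by at least $g>0$ at some budget, and choose one such budget for each $j$. Let $t_1<\dots<t_n$ be the chosen values, and let $p_i$ be the fraction of indices that chose $t_i$. Put
$$H_i=\mathcal R_{t_i}(\mathbf h)+g\le1,\qquad W_i=g+\sum_{l\le i}p_lH_l.$$
Identity (1) and monotonicity in $t$ give $H_i\ge W_i$. Hence $W_{i-1}=W_i-p_iH_i\le(1-p_i)W_i$, and
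$$g=W_0\le\prod_i(1-p_i)\le(1-1/n)^n.$$
The last expression increases to $1/e$. ∎

### 4.2 Thresholds That Depend on the Input

The following rounding step follows Beck and Fiala [11]. Its repeated use on monotone constraints goes back to [12, 13].

**Lemma 1.** Consider finitely many cells $U$ with masses $m_U$ summing to at most $M$, and nondecreasing functions $R_{U,j}:[0,\epsilon]\to[0,m_U]$ for $j\le J$. Given a probability vector $p_U$ for each cell, write $T_p=\sum_{U,j}p_{U,j}R_{U,j}$. For every integer $q\ge1$ there is a choice $p'$ with $T_{p'}\le T_p+M/q$ in which all but at most $q$ vectors are point masses.

*Proof.* Split $[0,\epsilon]$ into at most $q$ intervals $I$ on each of which $T_p$ varies by at most $M/q$. By monotonicity, $\sup_I T_{p'}=\sum_{U,j}p'_{U,j}\sup_I R_{U,j}$, which is linear in $p'$.

Consider the polytope of choices $p'$ with $\sup_IT_{p'}=\sup_IT_p$ for every $I$. It contains $p$, and all its points satisfy the required inequality. With $n$ cells, it is defined by nonnegativity and at most $n+q$ equations. A vertex therefore has at most $n+q$ positive entries, and each cell uses at least one. ∎

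**Theorem 3.**

(a) If $\rho$ is $(w,\epsilon)$-clustered with $w\le1$, then $\Gamma(\rho,\epsilon)\le2w(\log_2(1/w)+2)$.

(b) If $\rho_X$ has a density bounded by $L$ on $[0,1]^d$, then $\Gamma(\rho,\epsilon)\le20Ls^d+4d\epsilon/s$ for every $s>0$.

(c) Under the assumption of (b), $\Gamma(\rho,\epsilon)\le2a\epsilon+4\sqrt L\binom da^{-1/4}$ for every integer $1\le a\le d$.

Part (b) alternates Lemma 1 with a refinement of the undecided cells, which removes the logarithm found in (a). Part (c) adapts the hashing idea of [7] to hash functions with a small Lipschitz constant. The proofs are in Appendix A.3.

## 5 Families of Distributions for Which the Gap Is Determined

Let $\kappa=\kappa(d,\epsilon)$ be the least integer $k\ge1$ with $k\epsilon\binom{d+k}{k}\ge1$.

**Theorem 4.** Let $d\ge1$, $\epsilon\in(0,1]$, $\lambda\ge1$ and $L\ge1$. Over all distributions whose marginal has a density bounded by $L$ on $[0,1]^d$,
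$$c\,\kappa\epsilon\ \le\ \sup_\rho\Gamma_\lambda(\rho,\epsilon)\ \le\ CL\,\kappa\epsilon.$$
Moreover, $\kappa\epsilon\asymp\min_{k\ge1}\{k\epsilon+\binom{d+k}{k}^{-1}\}$. If $\Lambda=\log(1/\epsilon)\ge1$, then
$$\kappa\epsilon\asymp\begin{cases}d\,\epsilon^{d/(d+1)}&\text{if } d\le\Lambda,\\[2pt] \epsilon\Lambda/\log(ed/\Lambda)&\text{if }\Lambda\le d\le1/\epsilon,\\[2pt] \epsilon&\text{if } d\ge1/\epsilon.\end{cases}$$

Appendix A.4 derives this from Theorems 1 and 3. Two other cases follow directly from Example 1, Proposition 1, Theorem 2 and Theorem 3(a).

**Corollary 1.** Let $\lambda\ge1$ and $w\in(0,1/2]$. Over $(w,\epsilon)$-clustered distributions, $\sup_\rho\Gamma_\lambda\asymp w\log(1/w)$. Over all distributions, the worst-case gap for the two budgets $\{0,\epsilon\}$ is exactly $1/4$.

**Remark 2 (Other norms).** The upper bounds use only that attack sets are nested and lie in $\ell_\infty$ balls of radius $\epsilon$, so they hold for $\ell_p$ attacks. Theorem 1 holds for these attacks with $\epsilon d^{-1/p}$ on the right-hand side. In its proof, measure the tiles in $\ell_p$ and use this smaller radius to define the blocks, $A'$ and $g$. For fixed $d$, the rate is therefore $\epsilon^{d/(d+1)}$ for every $p\ge1$.

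## 6 Conclusion and Future Work

Randomization is dispensable in binary classification at one known budget, but not over a range of budgets. We determined its worst-case value, up to constants, for bounded densities and for clustered data. Three questions remain open.

**The unrestricted constant.** Over all distributions and all budgets, our results place the largest gap in $[1/4,1/e]$. We do not know its exact value.

**Smooth labels.** The distributions in Theorem 1 depend on $\epsilon$, and their labels vary at very fine scales. Smooth class densities may allow a smaller gap.

**Euclidean attacks.** Remark 2 gives the exponent of $\epsilon$ for $\ell_2$ attacks, but not the sharp dependence on $d$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Write $\nu=2^{l_0}$. A *shape* is an integer vector $l\in\mathbb Z^d$ with $l_i\ge l_0$ and $\sum_i(l_i-l_0)=r$. There are $N$ shapes. Each partitions $[0,1)^d$ into $V$ dyadic boxes with sides $2^{-l_i}$. Let $E_l$ denote averaging over these boxes.

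The next lemma is a continuous analogue of the fact that resilient Boolean functions have no low-degree Fourier mass [14], and hence have large total influence.

**Lemma 2.** Every Lipschitz $g:[0,1]^d\to[0,1]$ satisfies
$$\|g-\tfrac12\|_2^2\le\sum_{\text{shapes } l}\|E_lg-\tfrac12\|_2^2+\frac2{\nu(r+1)}\sum_{i=1}^d\|\partial_ig\|_1.$$

*Proof.* Let $E^i_n$ average coordinate $i$ over dyadic intervals of length $2^{-n}$, with $E^i_{-1}=0$. For $a\in\mathbb Z_{\ge0}^d$, let $w_a$ be the squared norm of $\prod_i(E^i_{a_i}-E^i_{a_i-1})(g-\frac12)$. These components are orthogonal, and $\sum_aw_a=\|g-\frac12\|_2^2$.

If $\sum_i(a_i-l_0)_+\le r$, then $a\le l$ coordinatewise for some shape $l$. Since $\|E_lg-\frac12\|_2^2=\sum_{a\le l}w_a$, the first term covers these indices.

For the other indices, note that
$$\|g-E_n^ig\|_2^2\le\|g-E_n^ig\|_1\le2^{-n}\|\partial_ig\|_1.$$
Therefore
$$\sum_a(a_i-l_0)_+w_a=\sum_{n\ge l_0}\|g-E^i_ng\|_2^2\le\frac2\nu\|\partial_ig\|_1.$$
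Sum over $i$ and use $\sum_i(a_i-l_0)_+\ge r+1$. ∎

**Construction.** Let $\mu$ be the minimum in Theorem 1, and put $\eta=2^{-10}\mu$. List the boxes of all shapes, then repeat the list in reverse. This gives $Q_1,\dots,Q_m$ with $m=2NV$ and $Q_j=Q_{m+1-j}$. Each point of the cube lies in exactly $2N$ of them.

Cut the cube into congruent dyadic *blocks* of side at most $\epsilon/4$, so small that every $Q_j$ is a union of blocks. One half of each block is a *guard* and has label 1. Cut the other half into $2N$ congruent slabs, and assign one to each $j$ for which $Q_j$ contains the block. Let $Z_j$ be the union of the slabs assigned to $j$, so that $|Z_j|=1/(2m)$.

Set $t_{m+1}=\epsilon$. For $i=m,m-1,\dots,1$, do the following.

1. Choose $t_i\in(0,t_{i+1}]$ so small that the points within $\lambda t_i$ of the boundary of a guard, or of a half-tile built in an earlier step, have total volume at most $\eta$.
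2. Cut each slab of $Z_i$ into finitely many boxes of diameter at most $t_i$, called *tiles*. Halve each tile, and label one half 0 and the other half 1.

Set $t_0=0$. Let $\mathbf h=1/2$ on the points labeled 0, and $\mathbf h=1$ elsewhere.

**Risk of $\mathbf h$.** At any budget, the loss is at most 1 on label 0 and at most $1/2$ on label 1. So each $Z_j$ contributes at most $3/(8m)$, and the guards contribute at most $1/4$.

At budget $\lambda t_i$, the loss on the guards and on $Z_j$ with $j>i$ equals the clean loss outside a set of volume at most $\eta$. The clean contributions are 0 and $1/(8m)$ respectively. For $0\le i\le m$ this gives
$$\mathcal R_{\lambda t_i}(\mathbf h)\le\frac{3i+(m-i)}{8m}+\eta,\qquad \mathcal R_{\lambda\epsilon}(\mathbf h)\le\frac58.\tag{2}$$

**Small budgets.** Fix a deterministic $f$, and put
$$\delta=\eta+\sup_{0\le t\le\epsilon}[\mathcal R_t(f)-\mathcal R_{\lambda t}(\mathbf h)].$$
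It suffices to prove $\delta\ge2^{-9}\mu$.

Let $x_j$ be the volume fraction of $Z_j$ covered by tiles on which $f$ is not constant. If $f$ is constant on a tile, it misclassifies half of it. Otherwise every point of the tile can be attacked at budget $t_j$. Hence
$$\mathcal R_{t_i}(f)\ge\sum_{j\le i}\frac{1+x_j}{4m}+\sum_{j>i}\frac{1-x_j}{4m}.$$
Put $P_i=\frac1m\sum_{j\le i}(x_j-\frac12)$. Comparison with (2) gives $2P_i-P_m\le4\delta$ for $0\le i\le m$. The cases $i=0$ and $i=m$ bound $P_m$, so
$$|P_m|\le4\delta,\qquad P_i\le4\delta.\tag{3}$$

**The largest budget.** Let $A$ be the union of the blocks on which $f$ takes the value 0 somewhere. Let $A'$ be the set of points of the cube at distance less than $\epsilon/2$ from $A$. If a block meets $A'$, its whole guard is within $\epsilon$ of a zero of $f$. Thus
$$\mathcal R_\epsilon(f)\ge\frac38+\frac{P_m}4+\frac{|A'|}2.$$
The mean of the $x_j$ is $\bar x=\frac12+P_m$. By (2) and (3),
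$$|A'|-\bar x\le2\delta-\tfrac32P_m\le8\delta.\tag{4}$$
Every tile on which $f$ is not constant lies in $A$, and all blocks of $Q_j$ contain the same volume of $Z_j$. So $x_j\le|A\cap Q_j|/|Q_j|$. Averaging over $j$ gives $\bar x\le|A|$, and therefore $|A'\setminus A|\le8\delta$.

**Applying Lemma 2.** Let $g(x)=(1-2\operatorname{dist}(x,A)/\epsilon)_+$, with $g=0$ if $A$ is empty. On the cube, $\mathbb 1_A\le g\le\mathbb 1_{A'}$. Almost everywhere, $\sum_i|\partial_ig|$ is at most $2/\epsilon$ and vanishes outside $A'\setminus A$. Consequently
$$\|g-\tfrac12\|_2^2\ge\frac{1-8\delta}4,\qquad\sum_i\|\partial_ig\|_1\le\frac{16\delta}\epsilon.\tag{5}$$

Let $z_j$ be the average of $g$ on $Q_j$, and put $S_i=\frac1m\sum_{j\le i}(z_j-\frac12)$. We have $z_j\ge x_j$, and the mean of the $z_j$ is $\int g\le|A'|$. By (4), $0\le S_i-P_i\le8\delta$. Then (3) gives $S_i\le12\delta$ and $S_m\ge-4\delta$.

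The list of boxes is a palindrome, so $S_i=S_m-S_{m-i}\ge-16\delta$. It follows that $|z_j-\frac12|\le28m\delta=56NV\delta$ for all $j$. Lemma 2 and (5) now yield
$$\frac{1-8\delta}4\le N(56NV\delta)^2+\frac{32\delta}{\epsilon\nu(r+1)}.$$
If $\delta>1/16$ we are done, since $\mu\le1$. Otherwise one term on the right is at least $1/16$. Then $\delta\ge1/(224N^{3/2}V)$ or $\delta\ge\epsilon\nu(r+1)/512$. In both cases $\delta\ge2^{-9}\mu$. ∎

### A.2 Proof of Theorem 2

We use the following theorem of Newman, Neiman and Nikolov [10].

> There is $c_0>0$ such that, for every power of three $n\ge3$, there are three orderings of $\{1,\dots,n\}$ with this property: every $\chi:\{1,\dots,n\}\to\{\pm1\}$ has sum at least $c_0\log n$ in absolute value over some interval of one of the orderings.

**Construction.** Take such an $n$ in $[1/w,3/w)$. Concatenate the three orderings and append the reverse of the result. This gives a palindrome $a_1,\dots,a_{6n}$ in which each index occurs six times. Put $t_i=\epsilon(2\lambda)^{i-6n}$ for $0\le i\le6n$.

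On a coordinate axis, place the following points, each with mass $1/(8n)$:

- for $a\le n$, the point $u_a=4\lambda\epsilon a$ with label 0;
- for $a\le n$, the point $v_a=u_a+t_0$ with label 1;
- for $1\le i\le6n$, a guard $u_{a_i}+t_i$ with label 1.

These points form $n$ clusters of mass $1/n\le w$, at distances greater than $2\epsilon$. Let $\mathbf h=1/2$ on the balls $B_{t_0/2}(u_a)$ and $\mathbf h=1$ elsewhere. At budget $\lambda t_i$, only the first $i$ guards can reach these balls. Hence
$$8n\mathcal R_0(\mathbf h)=\frac n2,\qquad 8n\mathcal R_{\lambda t_i}(\mathbf h)\le\frac{3n+i}2.$$

**Deterministic classifiers.** Given $f$, let $S$ be the set of $a$ with $f(u_a)=0$ and $f(v_a)=1$. Outside $S$, one of these two points is misclassified. Inside $S$, both can be attacked at budget $t_0$, and a guard can be attacked once it can reach $u_a$. Thus
$$8n\mathcal R_0(f)\ge n-\#S,\qquad8n\mathcal R_{t_i}(f)\ge n+\#S+\#\{1\le j\le i:a_j\in S\}.$$

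Let $\gamma=\sup_{t\le\epsilon}[\mathcal R_t(f)-\mathcal R_{\lambda t}(\mathbf h)]$ and $D=16n\gamma$. Put $\chi=2\cdot\mathbb 1_S-1$, $T=\sum_a\chi(a)$ and $P_i=\sum_{j\le i}\chi(a_j)$. The displayed bounds say that $-T\le D$ and $T+P_i\le D$ for $0\le i\le6n$. So $|T|\le D$ and $P_i\le2D$.

The palindrome gives $P_i=6T-P_{6n-i}\ge-8D$. Every interval sum is therefore at most $10D$ in absolute value. The cited theorem gives $\gamma\ge c_0\log n/(160n)\ge c\,w\log(1/w)$. ∎

### A.3 Proof of Theorem 3

**(a)** Take as cells the closed $\epsilon$-neighborhoods of the clusters, which are disjoint. Let $R_{U,j}(t)$ be the contribution of the cluster in $U$ to $\mathcal R_t(f_j)$. By (1), uniform vectors give $T_p(t)=\mathcal R_t(\mathbf h)$. Point masses give the risk of the classifier that uses the selected $f_j$ on each cell.

Let $n=\lceil\log_2(1/w)\rceil$. Apply Lemma 1 with $q=2^n$, at cost at most $w$. Then apply it with $q=2^{n-1},\dots,1$, each time only to the cells whose vectors are not point masses. There are at most $2q$ such cells, so each step costs at most $2w$. Rounding the last cell arbitrarily costs at most $w$. The total is at most $2w(n+1)$.

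**(b)** We maintain finitely many disjoint cells, each with a probability vector, and a set $D$ of discarded inputs. Every input in $[0,1]^d\setminus D$ has its $\epsilon$-ball inside one cell. Define
$$T(t)=\rho_X(D)+\sum_{U,j}p_{U,j}\int_{x\in U\setminus D}\ell_t((x,y),f_j)\,d\rho.$$
Start with the cell $[-\epsilon,1+\epsilon]^d$, the uniform vector and $D=\emptyset$, so that $T(t)=\mathcal R_t(\mathbf h)$. Call a cell *pending* if its vector is not a point mass. When no cell is pending, $T$ bounds the curve of a deterministic classifier.

In round $n=0,1,\dots$, let $M_n$ be the undiscarded mass in pending cells. Put $s_n=2^{-n/d}s$ and $w_n=2^{-n}Ls^d$. If $M_n<4w_n$, round the pending cells arbitrarily and stop, at cost at most $4Ls^d$. Otherwise take two steps.

1. Intersect the pending cells with a grid of side $s_n$, letting the pieces inherit their vectors. Discard the inputs in pending cells whose $\epsilon$-ball meets two grid cubes. For a uniformly shifted grid, each input is discarded with probability at most $2d\epsilon/s_n$. So some shift increases $T$ by at most $2d\epsilon M_n/s_n$.
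2. Each piece has mass at most $w_n$. Apply Lemma 1 to the pieces with $q=\lfloor M_n/(4w_n)\rfloor$. This costs at most $8w_n$ and leaves $M_{n+1}\le qw_n\le M_n/4$.

Since $M_n\le4^{-n}$, the process stops. Since $s_n\ge2^{-n}s$, the total cost is at most
$$4Ls^d+\sum_{n\ge0}2^{-n}\Big(8Ls^d+\frac{2d\epsilon}s\Big)=20Ls^d+\frac{4d\epsilon}s.$$

**(c)** Let $n=\binom da$ and $q=\lceil n^{1/4}\rceil$. For each set $S$ of $a$ coordinates, define
$$\alpha_S(x)=2\operatorname{dist}\Big(\sum_{i\in S}x_i,\ \mathbb Z\Big),\qquad f_S=\mathbb 1\{\mathbf h>\alpha_S\}.$$
Each $\alpha_S$ is $2a$-Lipschitz. Under Lebesgue measure on the cube, the $\alpha_S$ are uniform on $[0,1]$ and pairwise independent. Indeed, $\alpha_S$ is uniform conditionally on all coordinates but one in $S\setminus S'$.

Put $\beta_S(x,0)=\alpha_S(x)$ and $\beta_S(x,1)=1-\alpha_S(x)$. If $f_S$ can be attacked at $z=(x,y)$ with budget $t\le\epsilon$, then $\beta_S(z)\le\ell_t(z,\mathbf h)+2a\epsilon$.

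Split $[0,\epsilon]$ into at most $q$ intervals $I$ on which $\mathcal R_t(\mathbf h)$ varies by at most $1/q$. Let $u_I(z)$ be $\min\{1,\sup_{t\in I}\ell_t(z,\mathbf h)+2a\epsilon\}$, rounded up to a multiple of $1/q$. By monotone convergence, for $t\in I$,
$$\mathcal R_t(f_S)\le\mathcal R_t(\mathbf h)+2a\epsilon+\frac2q+\Delta_{S,I},\qquad\Delta_{S,I}=\mathbb E_\rho\big[\mathbb 1\{\beta_S\le u_I\}-u_I\big].$$

Let $\rho_y$ be the density of $\rho(\cdot\times\{y\})$. With inner products in $L^2([0,1]^d)$,
$$\Delta_{S,I}=\sum_{y\in\{0,1\}}\ \sum_{v\in\{1/q,\dots,1\}}\big\langle\rho_y\mathbb 1\{u_I(\cdot,y)=v\},\ \mathbb 1\{\beta_S(\cdot,y)\le v\}-v\big\rangle.$$
For fixed $(y,v)$, the right-hand functions are orthogonal as $S$ varies, and have norm at most $1/2$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_S\Delta_{S,I}^2\le2q\cdot\tfrac14\sum_y\|\rho_y\|_2^2\le qL.$$
Summing over $I$ shows that some $S$ has $\max_I|\Delta_{S,I}|\le q\sqrt{L/n}$. Since $n^{1/4}\le q\le2n^{1/4}$ and $L\ge1$, the claim follows. ∎

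### A.4 Proof of Theorem 4

Write $b(k)=\binom{d+k}{k}$ and $\varphi(k)=k\log(1+d/k)$. The function $\varphi$ is increasing. The standard binomial bounds give
$$\varphi(k)\le\log b(k)\le k+\varphi(k),\qquad(1+k/d)^d\le b(k)\le\big(e(1+k/d)\big)^d.$$
The function $\log(1+u)/\sqrt u$ decreases for $u\ge4$, and $\log5>1$. Hence
$$\varphi(k)\ge k\quad\text{and}\quad\varphi(k')\ge\sqrt{k'/k}\;\varphi(k)\qquad\text{for }0<k\le k'\le d/4.\tag{6}$$

**Upper bound.** By definition, $1/b(\kappa)\le\kappa\epsilon$.

If $d<1024\kappa$, apply Theorem 3(b) with $s=d/(e(d+\kappa))$. Then $s^d\le\kappa\epsilon$ and $d\epsilon/s\le1025e\,\kappa\epsilon$.

Otherwise apply Theorem 3(c) with $a=256\kappa\le d/4$. By (6),
$$\log\binom da\ge a\log(d/a)\ge\tfrac12\varphi(a)\ge8\varphi(\kappa)\ge4\log b(\kappa),$$
so $\binom da^{-1/4}\le\kappa\epsilon$. Both cases give $\Gamma\le CL\kappa\epsilon$.

**Lower bound.** If $\kappa=1$, apply Theorem 1 with $\nu=1$ and $r=0$. Otherwise let $k=\kappa-1\ge\kappa/2$, so that $1/b(k)>k\epsilon$. It suffices to find $\nu,r$ with $\nu(r+1)\ge k/1024$ and $N^{3/2}V\le b(k)$.

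If $k\ge16d$, take $r=d$ and let $\nu$ be the largest power of two not exceeding $k/(16d)$. Then $\nu(r+1)\ge k/32$. Since $N\le4^d$, we have $N^{3/2}V\le(16\nu)^d\le b(k)$.

If $k<16d$, take $\nu=1$ and $r=\lfloor k/1024\rfloor$. For $r=0$ we have $N=V=1$. For $r\ge1$ we have $N\le b(r)$ and $16r\le d/4$, so (6) gives
$$\log(N^{3/2}V)\le4\varphi(r)\le\varphi(16r)\le\varphi(k)\le\log b(k).$$

**The minimum formula.** Taking $k=\kappa$ bounds the minimum by $2\kappa\epsilon$. Conversely, $k\epsilon\ge\kappa\epsilon$ for $k\ge\kappa$, while $1/b(k)\ge1/b(\kappa-1)>\kappa\epsilon/2$ for $1\le k<\kappa$.

**The three regimes.** If $d\ge1/\epsilon$, then $\kappa=1$.

If $d\le\Lambda$, put $u=\epsilon^{-1/(d+1)}\ge\sqrt e$. The bound $b(k)\ge(k/d)^d$ gives $\kappa\le\lceil du\rceil$. For the converse, let $\psi(s)=(1+s)(1+1/s)^s$. The entropy bound for binomial coefficients gives
$$u^{d+1}\le\kappa b(\kappa)\le\sum_{j=0}^{2\kappa}b(j)=\binom{d+1+2\kappa}{d+1}\le\psi\Big(\frac{2\kappa}{d+1}\Big)^{d+1}.$$
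Since $\psi(0^+)=1<\sqrt e$ and $\psi(s)\le e(1+s)$, this forces $\kappa\ge c\,du$.

If $\Lambda\le d\le1/\epsilon$, put $k_0=\Lambda/\log(ed/\Lambda)$. Then $1/2\le k_0\le\Lambda$ and $\varphi(k_0)\asymp\Lambda$. For a small absolute $\theta>0$ and $k\le\theta k_0$,
$$\log(kb(k))\le2k+\varphi(k)\le\theta\big(2k_0+k_0\log(1/\theta)+\varphi(k_0)\big)<\Lambda,$$
so $\kappa>\theta k_0$. Now take $k=\lceil Ck_0\rceil$ with $C$ large. If $k\ge2d$, then $b(k)\ge3^d\ge1/\epsilon$. Otherwise (6) gives $\log b(k)\ge\varphi(k/8)\ge\sqrt{C/8}\,\varphi(k_0)\ge\Lambda$. In both cases $\kappa\le k$, so $\kappa\asymp k_0$. ∎
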